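# Rethinking the Excess Risk Bound for Curvature-Aware Sampling: A Short Proof by Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained on a weighted random subset of its data, the inclusion probabilities determine its expected validation risk. Anonymous (2026) proved that a clipped square-root rule built from the validation Hessian comes within $O(r_B/B+B^{-3/2})$ of the best Poisson design, where $B$ is the budget and $r_B$ bounds the validation gradient. That proof combines five moment estimates, a four-term risk decomposition, and a Karush–Kuhn–Tucker (KKT) verification. We give a shorter, self-contained proof. Truncating the relative Hessian error at one yields an error bound valid for every sampled subset, stable or not, after which only one moment has to be estimated. The argument covers nonstationary checkpoints and inexact retraining, uses third rather than fourth moments, and gives explicit constants at every finite budget.

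## 1 Introduction

Data selection reduces training cost by keeping a small part of the training set. One approach samples the examples independently and reweights them so that the training loss remains unbiased (Ting & Brochu, 2018). Ideally, the sampling probabilities would minimize the expected validation risk of the retrained model, but this objective depends on the outcome of training on every possible subset.

Curvature-Aware Influence Sampling (CAIS; Anonymous, 2026) minimizes a quadratic surrogate instead. Theorem 1 of that paper shows that the resulting design is nearly optimal for the true objective. The main difficulty is that the linearization of retraining is accurate only on subsets whose curvature is close to that of the full data, whereas the risk averages over all subsets. The original proof therefore tracks several moments on a stability event and on its complement.

**Our contributions** We prove the same theorem from one inequality that holds on every draw. We compare the training displacement $\Delta$ with a Newton step $u$, and let $X$ be the sum of $\|\Delta\|$, $\|u\|$, and the relative Hessian error truncated at one. Under exact retraining,

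$$\|\Delta-u\|\le X^2 .$$

If the truncation is inactive, this is the usual linearization bound. If it is active, then $X\ge1$ and the triangle inequality suffices. The validation risk is therefore approximated to within $O(r_BX^2+X^3)$, and the assumptions give $\mathbb EX^3=O(B^{-3/2})$ term by term. Appendix A.2 contains the whole proof, which uses only calculus and the inequalities of Hölder and Minkowski.

## 2 Preliminaries

We follow the notation of Anonymous (2026). The training risk is $F_{\rm tr}(\theta)=\frac1n\sum_{i=1}^n\ell(Z_i;\theta)$ for $\theta\in\mathbb R^d$, and $\hat\theta$ is a minimizer. The validation risk is $F_{\rm val}$, and the two Hessians are $H_{\rm tr}$ and $H_{\rm val}$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$ for a random scalar $Y$.

### 2.1 Influence Functions

Fix a reference checkpoint $\theta_0$, the main case being $\theta_0=\hat\theta$. Put

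$$H:=H_{\rm tr}(\theta_0),\qquad v:=\nabla F_{\rm val}(\theta_0),\qquad V:=H_{\rm val}(\theta_0).$$

For positive definite $H$, the influence of example $i$ (Koh & Liang, 2017) and its curvature score are

$$\mathcal I_i:=-H^{-1}\nabla\ell(Z_i;\theta_0),\qquad a_i:=\mathcal I_i^\top V\mathcal I_i .$$

As in the definition of CAIS, the scores are taken to be nonnegative, which holds when $V\succeq0$.

### 2.2 Poisson Sampling Design

Given a budget $0<B\le n$ and a fixed $c\in(0,1)$, set $\alpha=cB/n$ and

$$\mathcal P_\alpha(B):=\Big\{\pi\in[\alpha,1]^n:\ \sum_i\pi_i\le B\Big\}.$$

A design $\pi$ selects examples through independent indicators $W_i\sim\mathrm{Bernoulli}(\pi_i)$. The selected losses receive the weights of Horvitz & Thompson (1952):

$$F_{{\rm tr},\pi}(\theta):=\frac1n\sum_i\frac{W_i}{\pi_i}\,\ell(Z_i;\theta).$$

Training on this objective returns $\hat\theta_\pi$, with $\hat\theta_\pi=\theta_0$ if nothing is selected. Retraining is *exact* if $\hat\theta_\pi$ minimizes $F_{{\rm tr},\pi}$. Expectations are over $W$ and any randomness in training, with the data and $\theta_0$ held fixed.

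## 3 Method

### 3.1 Expected Validation Risk of a Newton Step

The true objective and an optimal design are

$$\mathcal R(\pi):=\mathbb E\,F_{\rm val}(\hat\theta_\pi),\qquad \pi_{\rm opt}\in\operatorname*{arg\,min}_{\pi\in\mathcal P_\alpha(B)}\mathcal R(\pi).$$

We replace retraining by one Newton step, taken with the full-data Hessian, and $F_{\rm val}$ by its quadratic Taylor polynomial:

$$u_\pi:=-H^{-1}\nabla F_{{\rm tr},\pi}(\theta_0)=\frac1n\sum_i\frac{W_i}{\pi_i}\,\mathcal I_i,\qquad Q(x):=F_{\rm val}(\theta_0)+v^\top x+\tfrac12x^\top Vx. \tag{1}$$

Our surrogate is $\widetilde{\mathcal R}(\pi):=\mathbb E\,Q(u_\pi)$. It equals the CAIS surrogate when $\theta_0=\hat\theta$, and otherwise differs from it by a constant independent of $\pi$. The CAIS design is

$$\pi^\star_{\alpha,i}:=\max\{\alpha,\min(1,\kappa\sqrt{a_i})\},\qquad\text{with }\kappa>0\text{ such that }\sum_i\pi^\star_{\alpha,i}=B. \tag{2}$$

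Such a $\kappa$ exists by continuity when all scores are positive. If zero scores make the budget equation unsolvable, any minimizer of $\sum_i a_i/\pi_i$ over $\mathcal P_\alpha(B)$ can serve as $\pi^\star_\alpha$ below.

### 3.2 Validation Excess Risk Bound

**Theorem 1** (Near-optimality of CAIS; Anonymous, 2026)**.** *Let $B\to\infty$ along a sequence of problems with $B\le n$. Let Assumptions 1 and 2 of Appendix A.1 hold for each of the two designs $\pi^\star_\alpha$ and $\pi_{\rm opt}$, and let $\|\nabla F_{\rm val}(\theta_0)\|=O(r_B)$ for a deterministic sequence $r_B>0$. Then*

$$0\le\mathcal R(\pi^\star_\alpha)-\mathcal R(\pi_{\rm opt})=O\Big(\frac{r_B}{B}+B^{-3/2}\Big).$$

*Thus $r_B=o(1)$ gives excess risk $o(B^{-1})$, and $r_B=O(B^{-1/2})$ gives $O(B^{-3/2})$.*

The case $\theta_0=\hat\theta$ with exact retraining is the original Theorem 1. The general case is the extension in Appendix A.2.5 of that paper.

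Our proof produces the rate as the product $(r_B+B^{-1/2})\cdot B^{-1}$. The second factor measures the distance between retraining and the Newton step. The first measures the slope of $Q$ between them.

### 3.3 Connection to the Original Proof

The two proofs share four standard ingredients: integration of the training gradient along a segment, Taylor's theorem, the variance of an independent sum, and the comparison of two minimizers through a surrogate. They differ in the work needed to connect these.

| Step | Anonymous (2026), Appendix A.2 | This paper |
|---|---|---|
| Displacement | Drift, centered response, and remainder | Newton step and remainder |
| Linearization error | Separate moment bounds on stable and unstable draws | One pointwise bound for all draws |
| Moments to be estimated | Five: two of the displacement, two of the remainder, one of the response | One: $\mathbb EX^3$ |
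| Risk error | A common shift and four error terms | One product |
| Optimality of Eq. 2 | KKT system with $2n+1$ multipliers and a sufficiency check | One scalar minimization |
| Hypotheses used | Fourth moments and three tail bounds | Third moments and two tail bounds |

The original appendix also proves that the surrogate minimizer is unique for positive scores. Theorem 1 does not need this, and we omit it.

## 4 Related Work

**Optimal subsampling design** Square-root allocation goes back to Neyman (1934). Wang et al. (2018) and Ting & Brochu (2018) develop it for fitted models, and Imberg et al. (2020; 2023) treat prediction error and general design criteria. These works optimize an asymptotic approximation of the risk. Wang & Xi (2026) go beyond first order for the parameter error of pilot-based designs, assuming four derivatives of the loss. The only earlier proof of Theorem 1 that we know is that of Anonymous (2026), to whom its statement and assumptions are due. Our verification of Eq. 2 is the classical Lagrangian argument of Everett (1963).

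**Accuracy of influence approximations** At a stationary checkpoint, $u_\pi$ is the infinitesimal jackknife correction. Kuchibhotla (2018), Giordano et al. (2019), and Spokoiny (2025) give deterministic error bounds for such linearizations when the perturbation is small. Koh et al. (2019) and Rubinstein & Hopkins (2025) compare retraining with a Newton step that uses the reweighted Hessian. Our pointwise bound needs no smallness condition because it keeps the displacement on its right-hand side, where the assumptions of Theorem 1 can control it.

**From local expansions to expectations** Separating a good event from its complement is a standard route to moment bounds for empirical risk minimizers (e.g., Zhang et al., 2013). Combining a Taylor bound with a trivial bound to obtain a global inequality is also classical, as in the proof of Lindeberg's theorem (Billingsley, 1995, §§26–27). Our contribution is to apply the latter device to the Hessian error, so that one scalar controls the whole expansion.

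## 5 Conclusion

The near-optimality of CAIS follows from a pointwise comparison with one Newton step and a single third-moment estimate. The proof preserves the full statement and uses fewer hypotheses. Like the original theorem, it concerns exact scores and takes the stability conditions as given. It does not address the sketched scores used in practice.

## A Supporting Results and Proofs

Appendix A.1 restates the hypotheses of Anonymous (2026). Appendix A.2 proves the theorem.

### A.1 Setup and assumptions

For a design $\pi$, define the displacement, the averaged Hessian, and the stability event by

$$\Delta_\pi:=\hat\theta_\pi-\theta_0,\qquad \overline H_\pi:=\int_0^1\nabla^2F_{{\rm tr},\pi}(\theta_0+t\Delta_\pi)\,dt,\qquad \mathcal A_\pi:=\big\{\|\overline H_\pi-H\|\le\tfrac12\lambda_{\min}(H)\big\}.$$

The optimization residuals and the centered gradient are

$$r_0:=\nabla F_{\rm tr}(\theta_0),\qquad r_\pi:=\nabla F_{{\rm tr},\pi}(\hat\theta_\pi),\qquad g^{\rm c}_\pi:=\nabla F_{{\rm tr},\pi}(\theta_0)-r_0 .$$

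No constant in the following assumptions depends on $B$.

**Assumption 1** (Smoothness and stability)**.**

*(a) For every possible output, $F_{{\rm tr},\pi}$ and $F_{\rm val}$ are $C^2$ near the segment from $\theta_0$ to $\hat\theta_\pi$, and $H_{\rm val}$ is $L_{\rm val}$-Lipschitz on it. Also $\|V\|=O(1)$ and $H\succeq\mu I$ with $\mu>0$.*

*(b) Each of*

$$\mathbb E\|g^{\rm c}_\pi\|^4,\qquad \mathbb E\big[\|\overline H_\pi-H\|^4\mathbf 1_{\mathcal A_\pi}\big],\qquad \mathbb P(\mathcal A_\pi^c),\qquad \mathbb E\big[\|\Delta_\pi\|^2\mathbf 1_{\mathcal A_\pi^c}\big]$$

*is $O(B^{-2})$, and $\mathbb E\big[\|\Delta_\pi\|^3\mathbf 1_{\mathcal A_\pi^c}\big]=O(B^{-3/2})$.*

**Assumption 2** (Optimization residuals)**.** *$\|r_0\|=O(B^{-1/2})$ and $(\mathbb E\|r_\pi\|^4)^{1/4}=O(B^{-1})$.*

Both residuals are zero when $\theta_0=\hat\theta$ and retraining is exact.

### A.2 Surrogate optimality and proof of Theorem 1

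#### A.2.1 The surrogate and its minimizer

**Proposition 1** (Surrogate optimality)**.** *The design $\pi^\star_\alpha$ minimizes $\widetilde{\mathcal R}$ over $\mathcal P_\alpha(B)$.*

*Proof.* The weights $W_i/\pi_i$ in Eq. 1 are independent, with mean $1$ and variance $1/\pi_i-1$. Since $Q$ is quadratic,

$$\widetilde{\mathcal R}(\pi)=Q(\mathbb Eu_\pi)+\tfrac12\operatorname{tr}\big(V\operatorname{Cov}u_\pi\big)=Q\Big(\frac1n\sum_i\mathcal I_i\Big)+\frac1{2n^2}\sum_i\Big(\frac1{\pi_i}-1\Big)a_i .$$

It remains to minimize $\sum_i a_i/\pi_i$. The function $p\mapsto\kappa^2a_i/p+p$ decreases for $0<p<\kappa\sqrt{a_i}$ and increases for $p>\kappa\sqrt{a_i}$, so its minimum on $[\alpha,1]$ is at $\pi^\star_{\alpha,i}$. Summing over $i$ gives, for every feasible $\pi$,

$$\kappa^2\sum_i\frac{a_i}{\pi^\star_{\alpha,i}}+B\ \le\ \kappa^2\sum_i\frac{a_i}{\pi_i}+\sum_i\pi_i\ \le\ \kappa^2\sum_i\frac{a_i}{\pi_i}+B.\qquad\square$$

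#### A.2.2 Risk approximation for a fixed design

Fix $\pi$, drop the subscript from $\Delta$, $u$, $\overline H$, and $\mathcal A$, and put

$$\delta:=\frac{\|\overline H-H\|}{\lambda_{\min}(H)},\qquad s:=\|H^{-1}r_\pi\|,\qquad X:=\|\Delta\|+\|u\|+\min\{\delta,1\}.$$

**Proposition 2** (Finite-budget error bound)**.** *Under Assumption 1(a), with $K:=\|V\|/2+L_{\rm val}/6$ and $X,s\in L^3$,*

$$|\mathcal R(\pi)-\widetilde{\mathcal R}(\pi)|\ \le\ \varepsilon(\pi):=\big(\|v\|+K\|X\|_{L^3}\big)\big(\|X\|_{L^3}^2+\|s\|_{L^3}\big).$$

*Proof.* The fundamental theorem of calculus, applied to $\nabla F_{{\rm tr},\pi}$ along the segment, gives $r_\pi=-Hu+\overline H\Delta$. Thus $H(\Delta-u)=(H-\overline H)\Delta+r_\pi$, and

$$\|\Delta-u\|\le\delta\|\Delta\|+s. \tag{A.1}$$

On every draw, therefore,

$$\|\Delta-u\|\le X^2+s. \tag{A.2}$$

Indeed, if $\delta\le1$, then $\delta$ and $\|\Delta\|$ are both at most $X$. If $\delta>1$, then $X\ge1$ and $\|\Delta-u\|\le X\le X^2$.

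Taylor's theorem and the symmetry of $V$ give, respectively,

$$|F_{\rm val}(\hat\theta_\pi)-Q(\Delta)|\le\tfrac16L_{\rm val}\|\Delta\|^3,\qquad Q(\Delta)-Q(u)=\big(v+\tfrac12V(\Delta+u)\big)^\top(\Delta-u).$$

Combining these with Eq. A.2 and $\|\Delta\|+\|u\|\le X$ yields

$$|F_{\rm val}(\hat\theta_\pi)-Q(u)|\le(\|v\|+KX)(X^2+s).$$

Take expectations and apply Hölder's inequality with exponents $3$ and $3/2$, noting that $\|X^2+s\|_{L^{3/2}}\le\|X\|_{L^3}^2+\|s\|_{L^3}$. $\square$

#### A.2.3 Proof of Theorem 1

*Proof.* Let $\pi$ be either $\pi^\star_\alpha$ or $\pi_{\rm opt}$. On $\mathcal A=\{\delta\le\frac12\}$, Eq. A.1 gives $\|\Delta\|\le2\|u\|+2s$. Hence, on every draw,

$$X\le3\|u\|+2s+\delta\mathbf 1_{\mathcal A}+\mathbf 1_{\mathcal A^c}+\|\Delta\|\mathbf 1_{\mathcal A^c}. \tag{A.3}$$

Here $\|u\|\le(\|r_0\|+\|g^{\rm c}_\pi\|)/\mu$, $s\le\|r_\pi\|/\mu$, and $\delta\le\|\overline H-H\|/\mu$. By the assumptions and $\|\cdot\|_{L^3}\le\|\cdot\|_{L^4}$, the five terms in Eq. A.3 have $L^3$ norms

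$$O(B^{-1/2}),\quad O(B^{-1}),\quad O(B^{-1/2}),\quad O(B^{-2/3}),\quad O(B^{-1/2}).$$

So $\|X\|_{L^3}=O(B^{-1/2})$ and $\|s\|_{L^3}=O(B^{-1})$, which gives $\varepsilon(\pi)=O\big((r_B+B^{-1/2})B^{-1}\big)$. The optimality of $\pi_{\rm opt}$ and Propositions 1 and 2 now give

$$0\le\mathcal R(\pi^\star_\alpha)-\mathcal R(\pi_{\rm opt})\le\underbrace{\widetilde{\mathcal R}(\pi^\star_\alpha)-\widetilde{\mathcal R}(\pi_{\rm opt})}_{\le\,0}+\varepsilon(\pi^\star_\alpha)+\varepsilon(\pi_{\rm opt})=O\Big(\frac{r_B}{B}+B^{-3/2}\Big).$$

The two special rates follow by substituting for $r_B$. $\square$

**Hypotheses actually used** The moment conditions enter only through the $L^3$ norms of the terms in Eq. A.3. Assumption 1(b) can therefore be replaced by the single condition

$$\mathbb E\Big[\|g^{\rm c}_\pi\|^3+\|\overline H_\pi-H\|^3\mathbf 1_{\mathcal A_\pi}+\big(1+\|\Delta_\pi\|^3\big)\mathbf 1_{\mathcal A_\pi^c}\Big]=O(B^{-3/2}),$$

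and the bound on $r_\pi$ in Assumption 2 by $(\mathbb E\|r_\pi\|^3)^{1/3}=O(B^{-1})$. The second-moment tail bound is never used.
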